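\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ea}{\varepsilon_a}
\newcommand{\er}{\varepsilon_r}
\newcommand{\mb}{\overline{\mu}}
\newcommand{\mh}{\widehat{\mu}}

\begin{document}

\title{\bf On the Minimum Sample Size for Estimating the Average Conditional Mean of Bounded Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how far Chen's sample sizes for a mixed criterion of absolute and relative errors can be improved. They remain valid for arbitrarily dependent bounded samples, provided that the quantity estimated is the average of the conditional means. In this enlarged model, for samples in $[0,1]$, fixed confidence and small margins, we determine to first order the minimum sample size over all deterministic estimators. The sample mean attains it. The constant depends on the ratio of the two margins, which we take to be at most $1/2$, and is explicit at both ends of that range. Randomized estimators have a strictly smaller constant when the ratio is small, but they cannot reach the constant of the normal approximation.
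\end{abstract}

\section{Sample Size Formulas without a Constant Mean}

Let $X_1,\dots,X_n$ be random variables with values in $[a,b]$, and let $\F_k$ be the $\sigma$-algebra generated by the first $k$ of them. Put
\[
\mu_k=\E[X_k\mid\F_{k-1}],\qquad \mb=\frac1n\sum_{k=1}^n\mu_k,\qquad \mh=\frac1n\sum_{k=1}^nX_k .
\]
Given $\ea>0$ and $\er,\delta\in(0,1)$, we require of an estimator $T=T(X_1,\dots,X_n)$ that
\begin{equation}\label{cov}
\Pr\{|T-\mb|<\ea\ \text{ or }\ |T-\mb|<\er|\mb|\}>1-\delta .
\end{equation}
The left side is the \emph{coverage} of $T$. Chen \cite{Chen} gave two sample sizes that guarantee (\ref{cov}) for $T=\mh$, under the hypothesis that all the $\mu_k$ equal one constant. One may hope to weaken the hypothesis, to reduce the sample size, or to find a better estimator.

We begin with the hypothesis. Call $T$ \emph{valid} if (\ref{cov}) holds for every distribution of $(X_1,\dots,X_n)$ on $[a,b]^n$. The target $\mb$ is then random. Let $w(\mu)=\max\{\ea,\er|\mu|\}$ and
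\[
D(y,\theta)=\sup_{t\in\mathbb R}\,\{ty-\ln(1-\theta+\theta e^t)\},\qquad \theta\in[0,1].
\]
This equals $y\ln\frac y\theta+(1-y)\ln\frac{1-y}{1-\theta}$ for $y\in[0,1]$ and is infinite otherwise.

\begin{theorem}\label{T1}
The sample mean is valid whenever $n>\ln(2/\delta)/I$, where
\[
I=\inf_{\mu\in[a,b]}\ \min_{\pm}\ D\Big(\frac{\mu-a\pm w(\mu)}{b-a},\frac{\mu-a}{b-a}\Big).
\]
In particular, if $[a,b]=[0,1]$, $p=\ea/\er$ and $p+\ea\le\frac12$, it is valid whenever
\begin{equation}\label{chen}
n>\frac{\ln(2/\delta)}{D(p+\ea,p)} .
\end{equation}
\end{theorem}

These thresholds are those of Theorems 2 and 1 of \cite{Chen}, respectively. Theorem \ref{T1} is a short consequence of the convexity of $w$ and of the exponential supermartingale of Hoeffding \cite{Hoeffding} and Freedman \cite{Freedman}. Our main result, Theorem \ref{T3}, says how much of (\ref{chen}) a valid deterministic estimator can save.

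\section{Minimum Sample Size for Deterministic Estimators}

From now on, except in Section \ref{S4}, we take $[a,b]=[0,1]$ and
\[
p=\frac{\ea}{\er}\in\Big(0,\frac12\Big],\qquad \nu=\frac{p(1-p)}{\ea^2}.
\]
As $\er\to0$, the right side of (\ref{chen}) is asymptotic to $2\ln(2/\delta)\,\nu$. The normal approximation suggests $z^2\nu$, where $z$ is the upper $\delta/2$ quantile of a standard normal variable $Z$.

The true constant comes from a Gaussian control problem. For $q\in[0,\frac12]$ let
\[
v_q(\tau,m)=\frac{m(1-qm/\tau)}{1-q}.
\]
Thus a binomial variable with $\tau n$ trials and mean $mnp$ has variance $v_p(\tau,m)\,np(1-p)$. A \emph{move} is a triple $e=(\tau_e,m_e,v_e)$ of positive numbers, its duration, mass and variance, with $v_e<v_q(\tau_e,m_e)$. A \emph{plan} $\T$ is a finite set of finite sequences of moves, each of total duration at most $1$, which contains the empty sequence $\emptyset$ and is closed under taking prefixes. For $s\in\T$ let $m(s)$ be its total mass and $\ell_s=\max\{1,m(s)\}$. For $x>0$ define, by backward induction,
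\begin{equation}\label{rec}
F_s(y)=\min\Big\{\mathbf 1[\,|y|<x\ell_s\,],\ \min_{e:\,se\in\T}\E F_{se}(y+\sqrt{v_e}\,Z)\Big\},
\qquad C_q(x)=\inf_{\T}F_\emptyset(0).
\end{equation}
The inner minimum is omitted when $s$ has no extension. In words, a player buys Gaussian increments with time and mass, and tries to stop outside an interval that widens with the mass spent.

Let $B$ be a standard Brownian motion, let $\phi$ be the density of $Z$, and put $f_x(y)=\sum_{j\in\mathbb Z}(-1)^j\phi(y-2jx)$.

\begin{theorem}\label{T2}
For each $q\in[0,\frac12]$, the function $C_q$ is a continuous, strictly increasing map of $(0,\infty)$ onto $(0,1)$. Moreover,
\begin{align}
C_{1/2}(x)&=\Pr\{|B_t|<x\text{ for all }t\le1\}=\int_{-x}^xf_x(y)\,dy,\label{half}\\
C_0(x)&=\Pr\{|B_t|<x\max(1,t)\text{ for all }t\ge0\}=\int_{-x}^x\frac{f_x(y)^2}{\phi(y)}\,dy,\label{zero}
\end{align}
and $C_0(x)<C_q(x)<C_{1/2}(x)$ for $0<q<\frac12$.
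\end{theorem}

Define $\kappa(q,\delta)$ by $C_q(\kappa(q,\delta))=1-\delta$. Let $N^*$ be the least $n$ for which some deterministic estimator is valid. Let $\widehat N$ be the least integer such that $\mh$ is valid for all $n\ge\widehat N$. Clearly $N^*\le\widehat N$.

\begin{theorem}\label{T3}
Fix $\delta\in(0,1)$. Then $\kappa(\cdot,\delta)$ is continuous on $[0,\frac12]$, and as $\er\to0$,
\[
N^*=\big(\kappa(p,\delta)^2+o(1)\big)\,\nu,\qquad \widehat N=\big(\kappa(p,\delta)^2+o(1)\big)\,\nu,
\]
uniformly in $0<\ea\le\er/2$.
\end{theorem}

The estimators in the lower bound are arbitrary functions of the ordered sample, and the distributions that defeat them live on $\{0,1\}^n$. The uniformity covers rare events, where $p\to0$ at any rate and (\ref{zero}) applies. Evaluating (\ref{half}) and (\ref{zero}) gives the following coefficients of $\nu$.
\begin{center}
\begin{tabular}{c|cccc}
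$\delta$&$z^2$&$\kappa(\frac12,\delta)^2$&$\kappa(0,\delta)^2$&$2\ln(2/\delta)$\\ \hline
$0.05$&$3.84$&$5.02$&$5.50$&$7.38$\\
$0.01$&$6.63$&$7.88$&$8.38$&$10.60$
\end{tabular}
\end{center}
At $\delta=0.05$ and for small margins, the largest saving over (\ref{chen}) open to a valid deterministic estimator is therefore between $25\%$ and $32\%$, depending on $p$.

Deviation bounds for sums of conditional means go back to Freedman \cite{Freedman}. Later forms include Kato's inequality \cite{Kato20}, the confidence sequences of Howard et al.\ \cite{Howard}, and the asymptotic confidence horizons of Mathis and Waudby-Smith \cite{Mathis}. The closest optimality results known to us are those of Bentkus \cite{Bentkus}, whose martingale tail bounds are sharp up to a constant factor, and Kato \cite{Kato19}, who found tight bounds for uniformly bounded jumps. They concern the deviation of the sum itself and leave open whether another estimator does better. We know of no earlier sharp lower bound over estimators of $\mb$.

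Our lower bound uses the freedom of the $\mu_k$ to vary, and we do not claim it for a constant mean. For that smaller model, see \cite{Chen07} on exact Bernoulli sample sizes and \cite{MR} on intervals that are valid under martingale dependence and have asymptotically the normal width on i.i.d.\ data.

An urn shows the idea of the proof. Draw without replacement all of $n$ balls, $np$ of which are marked $1$ and the rest $0$. Then $\mh=p$ surely, whereas $\mb$ fluctuates with variance about $p(1-p)/n$. These fluctuations survive conditioning on any event of polynomially small probability, such as the event that a given estimator takes its most likely rounded value. By conditioning block after block, we reduce any deterministic estimator to the sample mean plus offsets that depend only on the moves played. Log-concavity then shows that the best offsets are zero.

\section{Randomized Estimators}

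Let $N^\circ$ be the least $n$ for which some estimator is valid when it may also use a random variable independent of the samples.

\begin{theorem}\label{T4}
For each $\delta\in(0,1)$ there are constants $z<x_1\le x_2<\kappa(0,\delta)$ such that
\[
(x_1^2-o(1))\,\nu\le N^\circ\le(x_2^2+o(1))\,\nu
\]
as $\er\to0$, uniformly in $0<\ea\le\er/2$. The upper bound is achieved by adding uniformly distributed noise to $\mh$.
\end{theorem}

By continuity, $x_2<\kappa(p,\delta)$ for all small $p$, so Theorem \ref{T3} does not extend to randomized estimators. Sharpening a tail bound by auxiliary noise is an idea found in Huber \cite{Huber} and in Ramdas and Manole \cite{RM}. Here, for small $p$, it gives a first-order gain over every deterministic estimator. We have not determined the exact constant for $N^\circ$.

\section{Proof of Theorem \ref{T1}}\label{S4}

After an affine change of scale, the samples lie in $[0,1]$ and the margin is a positive, continuous, convex function on $[0,1]$, still denoted by $w$. For $t\ge0$ put
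\[
\psi(t,\theta)=t(\theta+w(\theta))-\ln(1-\theta+\theta e^t).
\]
Since $e^{tX_k}\le1-X_k+X_ke^t$, the product $\prod_{k\le n}e^{tX_k}/(1-\mu_k+\mu_ke^t)$ has expectation at most $1$. By the inequality of arithmetic and geometric means, its denominator is at most $(1-\mb+\mb e^t)^n$. On the event $\mh\ge\mb+w(\mb)$, the product is therefore at least $e^{n\psi(t,\mb)}$. Markov's inequality gives
\[
\Pr\{\mh\ge\mb+w(\mb)\}\le\exp\Big(-n\sup_{t\ge0}\min_{\theta\in[0,1]}\psi(t,\theta)\Big).
\]
The function $\psi$ is continuous, concave in $t$ and convex in $\theta$. By the minimax theorem \cite{Sion},
\[
\sup_{t\ge0}\min_\theta\psi=\inf_\theta\sup_{t\ge0}\psi=\inf_\theta D(\theta+w(\theta),\theta)\ge I .
\]
The same argument applied to $1-X_k$ bounds the lower tail by $e^{-nI}$. This proves the first assertion.

For the second, Taylor's formula gives, for $0<\theta<1$ and $0\le y\le1$,
\begin{equation}\label{taylor}
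D(y,\theta)=\int_0^1\frac{(1-t)(y-\theta)^2}{y_t(1-y_t)}\,dt,\qquad y_t=\theta+t(y-\theta).
\end{equation}
Take $y=\theta\pm w(\theta)$; in the cases not covered by (\ref{taylor}), $D$ is infinite. If $\theta\le p$, then $y_t\le p+t\ea\le\frac12$, whence $D(y,\theta)\ge D(p+\ea,p)$. If $\theta\ge p$, the integrand is
\[
\frac{(1-t)\er^2\,\theta}{(1\pm t\er)\,[1-\theta(1\pm t\er)]},
\]
which increases with $\theta$. This reduces the case $\theta\ge p$ to $\theta=p$. Hence $I=D(p+\ea,p)$. \qed

\section{Proof of Theorem \ref{T2}}

Given a plan and \emph{offsets} $c=(c_s)_{s\in\T}$, let $F_s(y;x,c)$ be defined by the recursion (\ref{rec}) with the indicator replaced by $\mathbf 1[\,|y+c_s|<x\ell_s\,]$. The first lemma adapts the usual derivation of Anderson's inequality \cite{Anderson} from Pr\'ekopa's theorem \cite{Prekopa}, which states that integrating out some variables of a log-concave function leaves a log-concave function.

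\begin{lemma}\label{Llc}
The function $F_\emptyset(0;x,c)$ is log-concave in $(x,c)$, and $F_\emptyset(0;x,c)\le F_\emptyset(0;x,0)$.
\end{lemma}

\begin{proof}
The indicators are those of convex sets in $(y,x,c)$. Minima preserve log-concavity, and so does Gaussian averaging in $y$, by Pr\'ekopa's theorem. By induction, each $F_s$ is log-concave and satisfies $F_s(-y;x,-c)=F_s(y;x,c)$. Therefore
\[
F_\emptyset(0;x,0)\ge\sqrt{F_\emptyset(0;x,c)\,F_\emptyset(0;x,-c)}=F_\emptyset(0;x,c).\qedhere
\]
\end{proof}

Put $H_q=1/[4q(1-q)]$, with $H_0=\infty$. Because $q\le\frac12$, the function $v_q(1,\cdot)$ increases on $[0,1]$ to the value $1$. It is at most $m$ for $m\ge1$, and its supremum is $H_q$. Thus
\begin{equation}\label{budget}
v_q(1,m)\le\min\{H_q,\ \max(1,m)\}.
\end{equation}

\begin{lemma}\label{Lbm}
For all $q\in[0,\frac12]$,
\begin{equation}\label{low}
C_q(x)\ge\Pr\{|B_t|<x\max(1,t)\text{ for all finite }t\le H_q\},
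\end{equation}
with equality when $q=0$. For $q>0$ and $0\le r<1$,
\begin{equation}\label{up}
C_q(x)\le\Pr\Big\{\sup_{t\le1-r}|B_t|\le x,\ \ \sup_{t\le1+(H_q-1)r}|B_t|\le x\Big(1+\frac r{2q}\Big)\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
Follow the minimizing choices in (\ref{rec}), using successive increments of $B$ as the Gaussian variables. On stopping at $s$, the position is $B_t$, where $t$ is the total variance of $s$. The Cauchy--Schwarz inequality gives $\sum m_e^2/\tau_e\ge m(s)^2$ along $s$, so $t\le v_q(1,m(s))$. Now (\ref{low}) follows from (\ref{budget}).

For (\ref{up}), use two phases. The first has duration and mass $1-r$. The second, omitted if $r=0$, has duration $r$ and mass $r/(2q)$. Their values of $v_q$ are $1-r$ and $H_qr$. Cut each phase into $2^j$ equal moves, and give each move $\theta^2$ times its value of $v_q$ as variance, where $0<\theta<1$. For the plan formed by this sequence and its prefixes, $F_\emptyset(0)$ is the probability that $\theta B$ lies in the prescribed intervals at all the grid points. Letting $j\to\infty$ and then $\theta\uparrow1$ gives (\ref{up}).

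For $q=0$, use instead $j2^j$ moves of duration $1/(j2^j)$, mass $2^{-j}$ and variance $\theta^22^{-j}$. This gives $C_0(x)\le\Pr\{\sup_t|B_t|/\max(1,t)\le x\}$. The supremum is the larger of $\sup_{t\le1}|B_t|$ and $\sup_{0<t\le1}|tB_{1/t}|$. Since $tB_{1/t}$ is a Brownian motion, neither has atoms, and equality in (\ref{low}) follows.
\end{proof}

We can now prove the theorem. The first equalities in (\ref{half}) and (\ref{zero}) follow from Lemma \ref{Lbm}, with $r=0$ when $q=\frac12$. By the reflection principle, $f_x$ is the density at time $1$ of Brownian motion killed at $\pm x$, which completes (\ref{half}). Given $B_1=y$, the processes $B_t$ and $tB_{1/t}$ on $[0,1]$ are independent Brownian bridges from $0$ to $y$. For $|y|<x$, each stays in $(-x,x)$ with probability $f_x(y)/\phi(y)$. This completes (\ref{zero}).

Let $0<q<\frac12$. With positive probability, $B$ stays in the region of (\ref{low}) up to time $H_q$ and leaves it later. Hence $C_q(x)>C_0(x)$.

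For the other inequality, let $\rho$ be the exit time of $B$ from $(-x,x)$, which has a positive continuous density $g$ on $(0,\infty)$. Put $t_r=1+(H_q-1)r$ and let $r\downarrow0$. Up to a null set, the event in (\ref{up}) requires one of three things:
\begin{itemize}
\item $\rho>t_r$;
\item $t_r-r^{3/2}\le\rho\le t_r$, which has probability $O(r^{3/2})$;
\item $1-r\le\rho<t_r-r^{3/2}$, and $B$ fails to advance outward by more than $xr/(2q)$ within time $r^{3/2}$ after $\rho$. By the strong Markov property, this has probability $O(r)\cdot O(r^{1/4})$.
\end{itemize}
Consequently $C_q(x)\le C_{1/2}(x)-g(1)(H_q-1)r+o(r)$. As $H_q>1$, we obtain $C_q(x)<C_{1/2}(x)$.

The bounds $C_0\le C_q\le C_{1/2}$ show that $0<C_q<1$, with limits $0$ and $1$ at the two ends of $(0,\infty)$. By Lemma \ref{Llc}, $\ln C_q$ is an infimum of nondecreasing concave functions. It is therefore nondecreasing, concave and continuous. If it were constant on an interval it would stay constant thereafter, contradicting its limit. \qed

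\section{Proof of Theorem \ref{T3}}

In this section and the next, limits are taken along a sequence of problems with $\er\to0$. The sample size, the distribution and the estimator may vary along the sequence. Put $\lambda=np(1-p)$, $x_n=\sqrt{n/\nu}$ and
\[
M_k=\frac1{\sqrt\lambda}\sum_{i\le k}(X_i-\mu_i),\qquad
V_k=\frac1\lambda\sum_{i\le k}\operatorname{Var}(X_i\mid\F_{i-1}),\qquad
A_k=\frac1{np}\sum_{i\le k}\mu_i .
\]
We continue the samples beyond $n$ by independent fair bits, so that $V_k\to\infty$ as $k\to\infty$. The event in (\ref{cov}) is
\begin{equation}\label{event}
\Big|M_n+\frac{n(T-\mh)}{\sqrt\lambda}\Big|<x_n\max(1,A_n).
\end{equation}
Since $\lambda=x_n^2(1-p)^2/\er^2$, we have $\lambda\to\infty$ whenever $x_n$ has a positive limit.

The conditional variance of $X_i$ is at most $\mu_i(1-\mu_i)$. Jensen's inequality and (\ref{budget}) give
\begin{equation}\label{VA}
V_n\le v_p(1,A_n)\le\min\{H_p,\max(1,A_n)\}.
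\end{equation}
As $V$ is predictable, Doob's inequality gives $\Pr\{\max_{k:V_k\le v}|M_k|\ge y\}\le v/y^2$. Summing over the ranges $2^jR<V_k\le2^{j+1}R$, we get
\begin{equation}\label{tail}
\Pr\{V_k>R\text{ and }|M_k|\ge xV_k\text{ for some }k\}\le\frac4{x^2R}.
\end{equation}
Taking $v=R=1$ and using (\ref{VA}), we see that for every $n$,
\begin{equation}\label{crude}
\text{the coverage of }\mh\text{ is at least }1-5/x_n^2 .
\end{equation}

We use the martingale invariance principle in the following form; see \cite{DR}. For a sequence of martingales $M$ starting at $0$, whose increments are bounded by constants tending to $0$ and whose predictable variations $V$ increase to infinity, the processes $t\mapsto M_{\max\{k:V_k\le t\}}$ converge weakly to $B$, locally uniformly in $t$. It has two consequences.

\begin{lemma}\label{Lclt}
Let $\lambda\to\infty$.

(i) Suppose $k$ is a bounded stopping time, $V_k\to v$ in probability for a constant $v$, and $\E V_k=O(1)$. Then $\E f(M_k)-\E f(\sqrt v\,Z)\to0$ uniformly over $1$-Lipschitz functions $f$.

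(ii) If $y\to x>0$ and $d\ge0$ is fixed, then
\[
\limsup\Pr\{\exists k:|M_k|\ge y\max(1,V_k)+d\}\le\Pr\{\exists t:|B_t|\ge x\max(1,t)+d\}.
\]
\end{lemma}

\begin{proof}
Almost surely, $M_k$ is the value of the time-changed process at time $V_k$. In (i), $M_k$ thus converges weakly to $B_v$. Its second moment is bounded, so it also converges in the Wasserstein distance of order $1$. For (ii), apply weak convergence to the functional $\sup_{t\le R}(|f(t)|-d)/\max(1,t)$, use (\ref{tail}) for $V_k>R$, and let $R\to\infty$.
\end{proof}

Let $W(L,r)$ be the set of binary words of length $L$ with exactly $r$ ones. The next lemma says that a polynomial fraction of this set still carries the full fluctuation. Its entropy estimate is the one used in Marton's proof of the blowing-up lemma \cite{Marton}.

\begin{lemma}\label{Lurn}
Let $\lambda\to\infty$, $r=O(\lambda)$ and $r(1-r/L)/\lambda\to v>0$, and fix $K$. Let $(X_1,\dots,X_L)$ be uniform on a set $E\subseteq W(L,r)$ with $|E|\ge\lambda^{-K}|W(L,r)|$. Then $\E f(M_L)-\E f(\sqrt v\,Z)\to0$, uniformly over such sets $E$ and $1$-Lipschitz functions $f$.
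\end{lemma}

\begin{proof}
Put $u=r/L$, and let $P_u$ be the law of $L$ independent Bernoulli variables with mean $u$. Under $P_u$ the number of ones has mode $r$ and variance $O(\lambda)$. Chebyshev's inequality gives $1/P_u(W(L,r))=O(\sqrt\lambda)$. The uniform law on $E$ is $P_u(\cdot\mid E)$, so the chain rule for relative entropy yields
\[
\E\sum_{k\le L}D(\mu_k,u)=-\ln P_u(E)=O(\ln\lambda).
\]
By (\ref{taylor}), $(\mu_k-u)^2\le2(\mu_k+u)D(\mu_k,u)$. Also $\E\sum_{k\le L}(\mu_k+u)=2r$. By the Cauchy--Schwarz inequality,
\[
\E\big|\lambda V_L-Lu(1-u)\big|\le\E\sum_{k\le L}|\mu_k-u|=O(\sqrt{\lambda\ln\lambda}).
\]
Hence $V_L\to v$ in mean, and Lemma \ref{Lclt}(i) applies. The sequence of sets $E$ was arbitrary, which gives the uniformity.
\end{proof}

We also need a Lipschitz version of the control problem. For $\eta>0$ let $G_s(y;x,c)$ be defined like $F_s(y;x,c)$, but with the indicator replaced by
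\[
g_s(y)=\min\Big\{1,\ \max\Big\{0,\ 1-\frac{|y+c_s|-x\ell_s}{\eta}\Big\}\Big\}.
\]
By induction, $G_s$ is $1/\eta$-Lipschitz in $y$. Since $\ell_s\ge1$,
\begin{equation}\label{sand}
F_s(y;x,c)\le G_s(y;x,c)\le F_s(y;x+\eta,c).
\end{equation}

The next lemma is the lower bound. Forcing a function of successive bits to a chosen value by a small interference is in the spirit of \cite{LLS}.

\begin{lemma}\label{Llower}
Let $p\to q\in[0,\frac12]$ and $x_n\to x\in(0,\infty)$. For any deterministic estimators $T$, the infimum of the coverage over distributions on $\{0,1\}^n$ has upper limit at most $C_q(x)$.
\end{lemma}

\begin{proof}
Fix $\eta>0$ and a plan $\T$ for the parameter $q$. Put $m^*=\max_sm(s)$.

\emph{Step 1: blocks.} For each move $e$ occurring in $\T$, put $L_e=\lfloor\tau_en\rfloor$. On the integers of $[0,L_e]$, the function $r(1-r/L_e)$ starts at $0$ and has steps of size at most $1$. The integer $r=\lfloor m_enp\rfloor$ eventually lies in this range, and there the function is $(v_q(\tau_e,m_e)+o(1))\lambda$. So we can choose integers $r_e\le m_enp$ with
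\[
r_e(1-r_e/L_e)/\lambda\to v_e .
\]
An \emph{$s$-word} is a concatenation of one word of $W(L_e,r_e)$ for each successive move $e$ of $s$. It has length at most $n$. Its number of ones, $r(s)$, depends only on $s$ and is at most $m(s)np$.

\emph{Step 2: fixing the estimator.} Given an $s$-word $\omega$, pad it with zeros to length $n$ and evaluate $T$. Let $N(s,\omega)$ be an element of
\[
\Lambda=\{0,1,\dots,\lceil(m^*+1)np\rceil\}
\]
nearest to $nT$. Note that $|\Lambda|=O(\lambda)$.

By backward induction we give each pair $(s,\omega)$ a \emph{type}. This is a vector with one entry from $\Lambda$ for each sequence of $\T$ having $s$ as a prefix. Its entry at $s$ is $N(s,\omega)$. For each $se\in\T$, choose a most frequent type of $(se,\omega\omega')$ as $\omega'$ ranges over $W(L_e,r_e)$, and use it for the entries at $se$ and its extensions. Let $E(s,\omega,e)$ be the set of words $\omega'$ giving the chosen type. Then
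\[
|E(s,\omega,e)|\ge|\Lambda|^{-|\T|}\,|W(L_e,r_e)|,
\]
so Lemma \ref{Lurn} applies to all these sets.

Let $(N_s)_{s\in\T}$ be the type of the empty word. If each block of an $s$-word $\omega$ is taken from the set $E$ designated by the preceding blocks, then by induction its type is the restriction of this vector. In particular $N(s,\omega)=N_s$. Define the nonrandom offsets
\[
c_s=\frac{N_s-r(s)}{\sqrt\lambda}.
\]

\emph{Step 3: the distribution.} Write $G_s(y)=G_s(y;x+\eta,c)$, with corresponding payoffs $g_s$. Start at $s=\emptyset$. Suppose an $s$-word $\omega$ has been produced and the current value of $M$ is $y$. Take a minimizing choice in the recursion for $G_s(y)$, breaking ties by a fixed rule. If the choice is $g_s(y)$, stop and set all remaining samples to zero. If it is a move $e$, draw the next block uniformly from $E(s,\omega,e)$.

All choices are functions of past samples. Hence the conditional means within a block are those of the uniform law on its set, and the final zeros leave $M$ unchanged. By Lemma \ref{Lurn}, each move changes the expectation of $G_s(M)$ by $o(1)$. There are at most $|\T|$ moves. So, with $s$ now denoting the final sequence,
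\begin{equation}\label{play}
\E g_s(M_n)=G_\emptyset(0)+o(1)\le F_\emptyset(0;x+2\eta,c)+o(1)\le F_\emptyset(0;x+2\eta,0)+o(1),
\end{equation}
by (\ref{sand}) and Lemma \ref{Llc}.

\emph{Step 4: the coverage.} We have $\E M_n^2\le\E r(s)/\lambda\le2m^*$ and
\[
A_n=\frac{r(s)-\sqrt\lambda M_n}{np}\le m(s)+\frac{|M_n|}{\sqrt\lambda}.
\]
Thus $A_n\le m(s)+\lambda^{-1/4}$ with probability tending to $1$. On this event $n\mb$ lies in the convex hull of $\Lambda$, and so
\[
\sqrt\lambda\,|M_n+c_s|=|N_s-n\mb|\le n|T-\mb|+1 .
\]
Far enough along the sequence, (\ref{event}) then implies $|M_n+c_s|<(x+\eta)\ell_s$, and hence $g_s(M_n)=1$. By (\ref{play}), the upper limit of the coverage is at most $F_\emptyset(0;x+2\eta,0)$. Take the infimum over $\T$, and let $\eta\downarrow0$ using the continuity of $C_q$.
\end{proof}

\begin{lemma}\label{Lupper}
Let $p\to q\in[0,\frac12]$ and $x_n\to x\in(0,\infty)$. For any distributions on $[0,1]^n$, the coverage of $\mh$ has lower limit at least $C_q(x)$.
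\end{lemma}

\begin{proof}
For $q=0$, combine (\ref{VA}), Lemma \ref{Lclt}(ii) with $d=0$, and (\ref{zero}).

Let $q>0$. We cut the samples into rounds of nearly equal variance. The duration and mass of a round are known only when it ends, so we use them to pay for the next move of the control problem.

Fix $\eta\in(0,\frac13)$ so small that $x'=\theta(x-2\eta)-\eta$ is positive, where $\theta=\sqrt{1-3\eta}$. For $0<h<\eta$ define
\[
k_0=0,\qquad k_j=\min\{k:V_k-V_{k_{j-1}}\ge h\},\qquad J=\min\{j:k_j>n\}.
\]
We have $V_n\le H_p=O(1)$ and $0\le V_{k_J}-V_n\le h+1/\lambda$. By the invariance principle and the continuity of $B$, we can fix $h$ so small that
\begin{equation}\label{osc}
\limsup\Pr\{|M_{k_J}-M_n|>\eta\}\le\eta .
\end{equation}

For $1\le j<J$ put $\tau_j=(k_j-k_{j-1})/n$ and $m_j=A_{k_j}-A_{k_{j-1}}$. Jensen's inequality gives $v_p(\tau_j,m_j)\ge h$. Both $m_j$ and $m_j/\tau_j$ are at most $1/p$. Hence, far enough along the sequence, $(\tau_j,m_j)$ always belongs to the compact set
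\[
\mathcal K=\{(\tau,m):0<\tau\le1,\ m>0,\ v_q(\tau,m)\ge(1-\eta)h\}.
\]
For $(\tau,m)\in\mathcal K$, the triple $((1-2\eta)\tau,(1-2\eta)m,\theta^2h)$ is a move, because $v_q$ is homogeneous of degree one and $(1-2\eta)(1-\eta)>\theta^2$. By compactness, finitely many of these moves suffice to assign measurably to each $(\tau,m)\in\mathcal K$ a move $e(\tau,m)$ of duration at most $(1-\eta)\tau$ and mass at most $(1-\eta)m$. Add the move $e_0=(\eta,\eta,\theta^2h)$. Let $\T$ consist of all sequences of these moves with total duration at most $1$.

Put $s_0=\emptyset$, $s_1=e_0$, and $s_{j+1}=s_j\,e(\tau_j,m_j)$ for $1\le j<J$. Then $s_{j+1}$ is known at time $k_j$. Moreover $s_J\in\T$, so $J\le|\T|$, and
\[
m(s_J)\le\eta+(1-\eta)A_n\le\max(1,A_n).
\]

The proof of Lemma \ref{Lclt}(i) applies to any sequence of martingales with increments at most $\lambda^{-1/2}$, stopped when their variation reaches $h$. Its conclusion is therefore uniform over such martingales. In particular, the conditional law of $M_{k_{j+1}}-M_{k_j}$ given $\F_{k_j}$ is within Wasserstein distance $o(1)$ of the law of $\sqrt h\,Z$, uniformly. Write $G_s(y)=G_s(y;x',0)$, with corresponding payoffs $g_s$. On $\{j<J\}$ the recursion gives
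\[
G_{s_j}(\theta M_{k_j})\le\E\big[G_{s_{j+1}}(\theta M_{k_{j+1}})\mid\F_{k_j}\big]+o(1).
\]
Summing over $j$, and using (\ref{sand}) and $G_s\le g_s$, we obtain
\[
C_q(x')\le G_\emptyset(0)\le\E g_{s_J}(\theta M_{k_J})+o(1)
\le\Pr\{|M_{k_J}|<(x-2\eta)\max(1,A_n)\}+o(1).
\]
By (\ref{osc}) and (\ref{event}), the coverage of $\mh$ has lower limit at least $C_q(x')-\eta$. Let $\eta\downarrow0$.
\end{proof}

It remains to pass from coverage to sample size. Let $\er\to0$ and $p\to q$, and write $\kappa=\kappa(q,\delta)$.

First, no estimator, even a randomized one, is valid along a sequence with $n/\nu\to0$. To see this, fix an integer $K>1/(1-\delta)$ and consider independent Bernoulli samples with means $p-2j\ea$, $0\le j<K$. The corresponding events in (\ref{cov}) are disjoint. Since $nD(p-2j\ea,p)\le4j^2n/\nu\to0$, Pinsker's inequality shows that the $K$ coverages sum to at most $1+o(1)$. They cannot all exceed $1-\delta$.

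Next, if $N^*/\nu\to x^2$ along a subsequence with $0<x<\kappa$, then Lemma \ref{Llower} contradicts validity, because $C_q(x)<1-\delta$. Hence $\liminf N^*/\nu\ge\kappa^2$.

If $\limsup\widehat N/\nu>\kappa^2$, take $n=\widehat N-1$, for which $\mh$ is not valid. By (\ref{crude}), $x_n^2\le5/\delta$. So $x_n\to x\in(\kappa,\infty)$ along a subsequence, contradicting Lemma \ref{Lupper}. Thus both $N^*/\nu$ and $\widehat N/\nu$ tend to $\kappa(q,\delta)^2$.

Finally, let $q_j\to q$. Choose margins with $\er<1/j$, $|p-q_j|<1/j$ and $|N^*/\nu-\kappa(q_j,\delta)^2|<1/j$. What we have just proved gives $\kappa(q_j,\delta)\to\kappa(q,\delta)$. Uniformity follows from this continuity, since every sequence of ratios $p$ has a convergent subsequence. \qed

\section{Proof of Theorem \ref{T4}}

The lower bound rests on a stopped Brownian motion that is less concentrated than $B_1$.

\begin{lemma}\label{Lconc}
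There are $\beta>0$ and $x_1>z$ with the following property. If $Y=B_{1/2}$ when $|B_{1/2}|\ge\beta$ and $Y=B_1$ otherwise, then
\[
\sup_c\Pr\{|Y+c|<x_1\}<1-\delta .
\]
\end{lemma}

\begin{proof}
For $|c|>1$,
\[
\Pr\{|Y+c|<z\}\le\Pr\{|B_1+1|<z\}+\Pr\{|B_{1/2}|\ge\beta\}.
\]
Fix $\beta\ge z+1$ so large that the right side is less than $1-\delta$. For $|c|\le1$,
\[
\Pr\{|Y+c|<z\}=\Pr\{|B_1+c|<z\}-\Pr\{|B_{1/2}|\ge\beta,\ |B_1+c|<z\}.
\]
The first term is at most $1-\delta$, and the second is bounded away from zero. So the assertion holds with $z$ in place of $x_1$. Since $Y$ has a bounded density, it also holds for some $x_1>z$.
\end{proof}

To prove the lower bound, suppose that randomized estimators are valid along a sequence with $\sqrt{n/\nu}\to x<x_1$. The case $x=0$ was excluded in the preceding section. Fix $R>0$ and $\eta>0$ with $x+2\eta\le x_1$. Let $g$ be a $1/\eta$-Lipschitz function with
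\[
\mathbf 1[\,|y|\le x+\eta\,]\le g(y)\le\mathbf 1[\,|y|<x+2\eta\,].
\]

Put $L=\lfloor n/2\rfloor$, $r=\lfloor Lp\rfloor$ and $W=W(L,r)$. For $\omega,\omega'\in W$, evaluate $T$ on $\omega\omega'$, padded with a zero if $n$ is odd, and define
\[
Q_{\omega\omega'}(y)=\E\,g\Big(y+\frac{nT-2r}{\sqrt\lambda}\Big),
\]
where the expectation is over the estimator's randomization. These functions are $1/\eta$-Lipschitz with values in $[0,1]$. They can therefore be sorted into $K=K(\eta,R)$ classes, each of diameter at most $\eta$ in the uniform norm on $[-R,R]$. Two applications of the pigeonhole principle give a set $E\subseteq W$ and sets $E(\omega)\subseteq W$, all of size at least $|W|/K$, such that the functions $Q_{\omega\omega'}$ with $\omega\in E$ and $\omega'\in E(\omega)$ lie in one class. Let $Q$ be one of them.

Draw the first block $\omega$ uniformly from $E$. If $|M_L|\ge\beta$, let the second block be a fixed element of $E(\omega)$, so that $M$ stays constant. Otherwise draw it uniformly from $E(\omega)$. By Lemma \ref{Lurn} with $v=\frac12$, $M_n$ converges weakly to $Y$. Its second moment is bounded, so the convergence holds in Wasserstein distance, and $A_n\to1$ in probability. By (\ref{event}), the coverage is at most
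\[
\E Q(M_n)+\eta+\Pr\{|M_n|>R\}+o(1)\le\sup_c\Pr\{|Y+c|<x_1\}+\eta+\Pr\{|Y|\ge R\}+o(1).
\]
For small $\eta$ and large $R$, Lemma \ref{Lconc} makes this eventually less than $1-\delta$, a contradiction.

For the upper bound, put $\gamma=\kappa(0,\delta)$, $d=\min\{\gamma/4,1/(4\gamma)\}$ and
\[
P(x)=\Pr\{|B_t|<x\max(1,t)+d\text{ for all }t\}.
\]
With positive probability, $B$ leaves the region of (\ref{zero}) without leaving this larger one. So $P(\gamma)>C_0(\gamma)=1-\delta$. Since $B_t/t\to0$, the function $P$ is left-continuous. Choose $x=x_2\in(\gamma/2,\gamma)$ with $P(x)>1-\delta$. Then $d<x$ and $4xd\le1$.

Take $n=\lceil x^2\nu\rceil$ and $T=\mh+U\sqrt\lambda/n$, where $U$ is independent and uniform on $[-d,d]$. For any distribution of the samples, put
\[
\Delta=x\max(1,V_n)+d-|M_n|,\qquad \mathcal H=\{\exists k:|M_k|\ge x\max(1,V_k)+d\}.
\]
By (\ref{event}), (\ref{VA}) and $d<x$, the conditional probability of failure given $\F_n$ is at most
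\begin{equation}\label{ramp}
\min\{1,\ \max\{0,\ 1-\Delta/(2d)\}\}.
\end{equation}

We compare this with $\Pr\{\mathcal H\mid\F_n\}$. If $\Delta\le0$, then $\mathcal H$ has already occurred. If $0<\Delta\le2d$, then $\mathcal H$ occurs as soon as the appended fair bits carry $M$ outward by more than $\Delta+x(V_k-V_n)$ at some time $k>n$. By the invariance principle, the probability of this is at least
\[
\Pr\{\exists t:B_t>\Delta+xt\}-o(1)=e^{-2x\Delta}-o(1)\ge1-\frac{\Delta}{2d}-o(1).
\]
The error is uniform in $\Delta$, because the probability is monotone in $\Delta$ and $e^{-2x\Delta}$ is continuous. Thus (\ref{ramp}) is at most $\Pr\{\mathcal H\mid\F_n\}+o(1)$ in all cases. By Lemma \ref{Lclt}(ii), the failure probability has upper limit at most $1-P(x)<\delta$. The sequence of margins and distributions was arbitrary, so $T$ is valid for all sufficiently small $\er$, uniformly in $\ea$. Comparing the two bounds gives $x_1\le x_2$. \qed

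\begin{thebibliography}{99}

\bibitem{Anderson} T. W. Anderson, ``The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities,'' \emph{Proc. Amer. Math. Soc.}, vol. 6, pp. 170--176, 1955.

\bibitem{Bentkus} V. Bentkus, ``On Hoeffding's inequalities,'' \emph{Ann. Probab.}, vol. 32, pp. 1650--1673, 2004.

\bibitem{Chen07} X. Chen, ``Exact computation of minimum sample size for estimation of binomial parameters,'' arXiv:0707.2113, 2007.

\bibitem{Chen} X. Chen, ``On estimation and optimization of mean values of bounded variables,'' arXiv preprint, April 2008.

\bibitem{DR} R. Durrett and S. I. Resnick, ``Functional limit theorems for dependent variables,'' \emph{Ann. Probab.}, vol. 6, pp. 829--846, 1978.

\bibitem{Freedman} D. Freedman, ``Another note on the Borel--Cantelli lemma and the strong law, with the Poisson approximation as a by-product,'' \emph{Ann. Probab.}, vol. 1, pp. 910--925, 1973.

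\bibitem{Hoeffding} W. Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol. 58, pp. 13--30, 1963.

\bibitem{Howard} S. R. Howard, A. Ramdas, J. McAuliffe and J. Sekhon, ``Time-uniform, nonparametric, nonasymptotic confidence sequences,'' \emph{Ann. Statist.}, vol. 49, pp. 1055--1080, 2021.

\bibitem{Huber} M. Huber, ``Halving the bounds for the Markov, Chebyshev, and Chernoff inequalities using smoothing,'' \emph{Amer. Math. Monthly}, vol. 126, pp. 915--927, 2019.

\bibitem{Kato19} G. Kato, ``A tight bound of tail probabilities for a discrete-time martingale with uniformly bounded jumps,'' arXiv:1905.06003, 2019.

\bibitem{Kato20} G. Kato, ``Concentration inequality using unconfirmed knowledge,'' arXiv:2002.04357, 2020.

\bibitem{LLS} D. Lichtenstein, N. Linial and M. Saks, ``Some extremal problems arising from discrete control processes,'' \emph{Combinatorica}, vol. 9, pp. 269--287, 1989.

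\bibitem{MR} D. Martinez-Taboada and A. Ramdas, ``Gaussian-efficient testing by betting on the mean of bounded data,'' arXiv:2608.21694, 2026.

\bibitem{Marton} K. Marton, ``A simple proof of the blowing-up lemma,'' \emph{IEEE Trans. Inform. Theory}, vol. 32, pp. 445--446, 1986.

\bibitem{Mathis} C. Mathis and I. Waudby-Smith, ``Confidence horizons,'' arXiv:2608.03889, 2026.

\bibitem{Prekopa} A. Pr\'ekopa, ``On logarithmic concave measures and functions,'' \emph{Acta Sci. Math. (Szeged)}, vol. 34, pp. 335--343, 1973.

\bibitem{RM} A. Ramdas and T. Manole, ``Randomized and exchangeable improvements of Markov's, Chebyshev's and Chernoff's inequalities,'' arXiv:2304.02611, 2023.

\bibitem{Sion} M. Sion, ``On general minimax theorems,'' \emph{Pacific J. Math.}, vol. 8, pp. 171--176, 1958.

\end{thebibliography}

\end{document}
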